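# Belief Propagation on Graphs of Large Girth: Free Energy and Equilibria up to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An equilibrium of belief propagation (BP) is characterized by the $e$–condition and the $m$–condition. On a loopy graph, these conditions do not say how it is related to the true distribution. We determine this relation for binary models with bounded degrees and bounded clique functions on arbitrary graphs of large girth. The fields are arbitrary, and the only further assumption is a Kesten–Stigum condition on the squared correlations of the cliques. For a Boltzmann machine of maximum degree $d$, it suffices that $(d-1)\max\tanh^2 w_{ij}<1$, so BP may have several equilibria.

Up to errors per variable that vanish as the girth grows, we prove three statements.

- Any beliefs satisfying the $m$–condition are the marginals of a true distribution whose entropy is the Bethe entropy.
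- The model is a mixture of such distributions, located at approximate equilibria.
- Its log partition function is the logarithm of the sum of the Bethe weights over a net of approximate equilibria.

The best equilibrium alone gives the free energy on random covers. It also does so for Boltzmann machines of large girth with couplings below an explicit bound of order $d^{-1/2}$. The Kesten–Stigum threshold cannot be raised for any $d\ge3$.

## 1 Introduction

Belief propagation (Pearl (1988)) computes exact marginals on trees and is widely used on graphs with loops. Its equilibria are the critical points of the Bethe free energy (Yedidia et al. (2005)). Ikeda et al. (2004) described an equilibrium by two submanifolds. The $e$–flat submanifold $E^*$ contains the true distribution $q$, and the $m$–flat submanifold $M^*$ consists of distributions with the computed marginals. They identified the error of BP with the discrepancy between the two, and related its leading perturbative term to short loops. This leaves a basic question. If there are no short loops, but the interactions are too strong for perturbation theory, what does an equilibrium compute?

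There are several partial answers. BP is accurate on locally tree-like graphs when distant boundary conditions have no influence (Tatikonda & Jordan (2002); Dembo et al. (2013)). For Boltzmann machines of degree $d$ with arbitrary fields, the condition for this is $(d-1)\tanh|w|<1$. Ferromagnets with fields of one sign are understood at all temperatures (Dembo & Montanari (2010)). For log-supermodular models, the Bethe partition function is a lower bound (Ruozzi (2012)). Montanari & Ren (2026) proved that the free energy of a sparse Ising model is a local quantity when the spectrum of the couplings has width less than one. They also showed that locality can fail for wider spectra.

When there are many equilibria, the cavity method predicts that $q$ splits into states described by them, each with its Bethe weight (Mézard & Parisi (2001)). Coja-Oghlan & Perkins (2019) proved a decomposition into approximate equilibria for random factor graphs. Their proof uses the randomness of the graph, and it does not show that a given equilibrium corresponds to any part of $q$. In general that converse is false.

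We prove both directions on every bounded-degree graph of large girth, for binary variables and bounded cliques, under a Kesten–Stigum condition. In the example above, the condition is $(d-1)\tanh^2w<1$, so the admissible couplings grow from order $d^{-1}$ to order $d^{-1/2}$. We assume nothing about signs, fields, expansion, or uniqueness of the equilibrium. The conclusions fail on some graphs as soon as $(d-1)\tanh^2w>1$.

Our starting point is the $m$–constraint free energy of Ikeda et al. (2004), a function of the $n$ means alone (see also Welling & Teh (2001)). Their $m$–constraint algorithms descend this function. We instead let the means perform a martingale until they reach a vertex of the cube. Its coefficients come from a local inverse of the Hessian in their stability analysis. The $e$–condition is never imposed along the way, so no equilibrium has to be tracked, and bifurcations cause no difficulty. The errors enter only through second-order terms, which is why squared correlations decide the threshold.

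The martingale is a truncated form of stochastic localization (Eldan (2013)). Nam et al. (2022) used localization for the zero-field Ising model on regular trees of large degree, within a constant factor of the Kesten–Stigum threshold. For dense spin glasses, related constructions are due to El Alaoui et al. (2022) and Jekel et al. (2025).

Section 2 sets up the geometry. Section 3 realizes the beliefs by a true distribution and identifies its entropy. Section 4 expresses $q$ and its free energy through the equilibria. Section 5 treats cases where one equilibrium suffices and proves sharpness, and section 6 lists what remains open.

## 2 Problem and Geometrical Framework

### 2.1 Models and Notation

Let $\boldsymbol x\in\{-1,+1\}^n$ and

$$q(\boldsymbol x)=\exp[f(\boldsymbol x)-\psi_q],\qquad f(\boldsymbol x)=\boldsymbol h\cdot\boldsymbol x+\sum_{r=1}^Lc_r(\boldsymbol x).$$

The clique function $c_r$ depends on the variables in a set $\partial r$. We fix $B\ge2$ and assume throughout that $|\partial r|\le B$, that $|c_r|\le B$, and that each variable lies in at most $B$ cliques. The vector $\boldsymbol h\in\mathbb R^n$ is unrestricted.

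Lengths of paths and loops in the factor graph are counted in cliques, and $\operatorname{dist}(i,k)$ is the resulting distance. We assume that the girth is at least $g$, that is, no loop is shorter than $g$. A *subtree* is a connected, loop-free set of variables and cliques that contains all variables of each of its cliques. The ball $T(i,\ell)$ consists of the variables within distance $\ell$ of $i$ and the cliques that contain a variable within distance $\ell-1$. It is a subtree if $2\ell<g$.

We write $H$ for entropy, $D[\cdot\,;\cdot]$ for the KL–divergence, $\operatorname{TV}$ for total variation distance, $|\boldsymbol u|$ for the Euclidean norm, and $\|\boldsymbol u\|=n^{-1}\sum_i|u_i|$. Every distribution $\nu$ satisfies

$$\psi_q=E_\nu[f]+H(\nu)+D[\nu;q].\tag{2.1}$$

Constants $C$ depend only on $B$ and on the number $\kappa$ of section 2.4, and subscripts show further dependence. No constant depends on $n$, $\boldsymbol h$, or $g$.

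### 2.2 The $m$–constraint Free Energy

For $\boldsymbol\eta\in(-1,1)^n$, let $p_0$ be the product distribution with mean $\boldsymbol\eta$, and let $E_0$ be its expectation. Put

$$\theta_i=\tanh^{-1}\eta_i,\qquad\sigma_i^2=1-\eta_i^2,\qquad I_0=\operatorname{diag}(\sigma_i^2).$$

For each $r$ there is a unique $\boldsymbol\xi_r(\boldsymbol\eta)\in\mathbb R^{\partial r}$ such that

$$b_r=p_0\,\omega_r,\qquad\omega_r=\frac{\exp[c_r-\boldsymbol\xi_r\cdot\boldsymbol x]}{E_0\exp[c_r-\boldsymbol\xi_r\cdot\boldsymbol x]},$$

has mean $\boldsymbol\eta$. This is the $m$–condition. We regard the belief $b_r$ as a distribution on $\partial r$ and write $I_r$ for its covariance matrix. The Bethe entropy and the $m$–constraint free energy are

$$H_\beta(\boldsymbol\eta)=H(p_0)-\sum_rE_{b_r}[\ln\omega_r],\qquad\mathcal F(\boldsymbol\eta)=-\boldsymbol h\cdot\boldsymbol\eta-\sum_rE_{b_r}[c_r]-H_\beta(\boldsymbol\eta).$$

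The latter is $\mathcal F_{\beta m}$ of Ikeda et al. (2004), written in expectation coordinates.

We can write $\mathcal F=\mathcal F_0+\sum_r\Psi_r$, where $\mathcal F_0=-\boldsymbol h\cdot\boldsymbol\eta-H(p_0)$ is convex and $\Psi_r$ is the minimum of $D[b;p_0]-E_b[c_r]$ over distributions $b$ with mean $\boldsymbol\eta$. Hence $|\Psi_r|\le B$. Legendre duality gives $\nabla\Psi_r=-\boldsymbol\xi_r$ and

$$\partial_i\mathcal F=\theta_i-h_i-\sum_{r:\,i\in\partial r}\xi_{r,i},\qquad\nabla^2\mathcal F=I_0^{-1}+\sum_r\big(I_r^{-1}-I_0^{-1}\big),\tag{2.2}$$

where the $r$-th summand is supported on $\partial r\times\partial r$. The $e$–condition is $\nabla\mathcal F=\mathbf 0$, and its solutions are the equilibria of BP.

**Lemma 1.** *We have $|\xi_{r,i}|\le B$, and $I_r\succeq C^{-1}I_0$ on $\partial r$. The first and second derivatives of $\boldsymbol\xi_r$ and $\ln\omega_r$ with respect to $\boldsymbol\eta$ are bounded by $C$. For $i\ne j$, the correlation coefficient $\rho_{r,ij}=(I_r)_{ij}/(\sigma_i\sigma_j)$ equals $\sigma_i\sigma_j$ times a bounded Lipschitz function of $\boldsymbol\eta$.*

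The proof is in the appendix. It follows that $\mathcal F$ extends continuously to the closed cube, with $\mathcal F(\boldsymbol x)=-f(\boldsymbol x)$ at the vertices. Since $\theta_i$ diverges at the boundary, $\mathcal F$ attains its minimum at an equilibrium. Convexity of $\mathcal F_0$ and boundedness of the $\boldsymbol\xi_r$ also give

$$\mathcal F(\boldsymbol a)\le\mathcal F(\boldsymbol\eta)+2n\|\nabla\mathcal F(\boldsymbol a)\|+Cn\|\boldsymbol a-\boldsymbol\eta\|.\tag{2.3}$$

### 2.3 Geometry on a Subtree

For a subtree $T$, define

$$P_T(\boldsymbol x;\boldsymbol\eta)=\prod_{i\in T}\frac{1+\eta_ix_i}{2}\prod_{r\in T}\omega_r(\boldsymbol x).$$

For $i,k\in T$, let $\rho_{ik}$ be the product of the correlation coefficients along the path from $i$ to $k$, with $\rho_{ii}=1$.

**Lemma 2.**

1) *$P_T$ is the unique distribution with means $\eta_i$ that is proportional to $\exp[\sum_{r\in T}c_r+\text{a linear term}]$. Its marginal on a subtree $T'\subset T$ is $P_{T'}$. If $T$ contains all cliques of $i$, the coefficient of $x_i$ in the linear term is $h_i+\partial_i\mathcal F$.*

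2) *Its covariance matrix $I_T$ has entries $\sigma_i\sigma_k\rho_{ik}$. If $\mathcal F_T$ is the free energy formed from the variables and cliques of $T$, then $\nabla^2\mathcal F_T=I_T^{-1}\preceq CI_0^{-1}$.*

3) *Let $\boldsymbol v_k$ be the $k$-th column of $I_T$. For $|s|<1/2$,*

$$P_T(\boldsymbol x;\boldsymbol\eta+s\boldsymbol v_k)=P_T(\boldsymbol x;\boldsymbol\eta)\,[1+s(x_k-\eta_k)].\tag{2.4}$$

*Proof.* The $m$–condition says that $E_0[\omega_r\mid x_i]=1$ for $i\in\partial r$. Summing out leaf cliques one at a time gives the normalization and the marginals. Uniqueness holds in any minimal exponential family, and the coefficient is read from equation 2.2.

Conditional expectations given one binary variable are affine, so the Markov property gives the product formula for $I_T$. The entropy of $P_T$ is its Bethe entropy. Thus $\mathcal F_T$ is, up to a linear term, the Legendre transform of the log partition function of the family, and its Hessian is $I_T^{-1}$. The upper bound follows from equation 2.2 and lemma 1.

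The right side of equation 2.4 is a distribution with mean $\boldsymbol\eta+s\boldsymbol v_k$. It belongs to the family because a positive function of $x_k$ is the exponential of an affine function. Uniqueness proves the identity. □

Equation 2.4 says that changing one field traces a curve which is both an $e$–geodesic and an $m$–geodesic.

For $1\le\ell<g/2$, we compare a distribution $\nu$ with the beliefs at $\boldsymbol\eta$ by

$$\Delta_\ell(\nu,\boldsymbol\eta)=\frac1n\sum_i\operatorname{TV}\big(\nu|_{T(i,\ell)},\,P_{T(i,\ell)}(\cdot\,;\boldsymbol\eta)\big).$$

This is nondecreasing in $\ell$. By lemma 1, it is $C_\ell$–Lipschitz in $\boldsymbol\eta$ for $\|\cdot\|$ and extends to the closed cube. Moreover,

$$\sum_r\big|E_\nu[c_r]-E_{b_r}[c_r]\big|\le Cn\,\Delta_1(\nu,\boldsymbol\eta).\tag{2.5}$$

### 2.4 The Kesten–Stigum Condition

Put $\bar\rho_{r,ij}=\sup_{\boldsymbol\eta}|\rho_{r,ij}|$. A non-backtracking walk of length $\ell$ is a sequence $i_0,r_1,i_1,\dots,r_\ell,i_\ell$ in which $i_{a-1},i_a$ are distinct members of $\partial r_a$ and consecutive cliques differ. Define

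$$\chi_\ell=\frac1n\sum_{\text{such walks}}\ \prod_{a=1}^\ell\bar\rho_{r_a,\,i_{a-1}i_a}^{\,2}.$$

**Definition 1.** *The model satisfies the KS condition with constant $\kappa\in(0,1)$ if $\chi_\ell\le B\kappa^\ell$ for all $\ell\ge1$.*

This is a version, uniform in the fields, of the condition of Kesten & Stigum (1966). For $\operatorname{dist}(i,k)<g/2$, the shortest path is unique, and we define $\rho_{ik}$ and $\bar\rho_{ik}$ as products along it. The KS condition then gives

$$\frac1n\sum_{i,k:\ \operatorname{dist}(i,k)=\ell}\bar\rho_{ik}^{\,2}\le B\kappa^\ell\qquad(\ell<g/2).\tag{2.6}$$

For a Boltzmann machine, $c_r=w_{ij}x_ix_j$. Write $p_{\pm\pm}$ for the four values of $b_r$, and put $u=\sqrt{p_{++}p_{--}}$ and $v=\sqrt{p_{+-}p_{-+}}$, so that $u/v=e^{2w_{ij}}$. The covariance is $4(u^2-v^2)$, and each variance is at least $4(u+v)^2$ by the Cauchy–Schwarz inequality. Hence $\bar\rho_{r,ij}=\tanh|w_{ij}|$, attained at $\boldsymbol\eta=\mathbf 0$. For maximum degree $d$, the KS condition therefore holds whenever

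$$(d-1)\max_{ij}\tanh^2w_{ij}<1.$$

## 3 Realization of the $m$–condition

### 3.1 A Stochastic $m$–constraint Algorithm

Let $g\ge8$ and $m=\lfloor g/4\rfloor$. Define

$$\Phi_{ik}(\boldsymbol\eta)=\begin{cases}\sigma_i\sigma_k\rho_{ik},&\operatorname{dist}(i,k)\le m,\\0,&\text{otherwise.}\end{cases}$$

Let $\Phi_k$ be the $k$-th column, and let $\boldsymbol W$ be a standard Brownian motion in $\mathbb R^n$.

**Stochastic $m$–constraint algorithm**

1. *Set $\boldsymbol\eta(0)=\boldsymbol\eta$.*
2. *Solve $d\boldsymbol\eta(t)=\Phi(\boldsymbol\eta(t))\,d\boldsymbol W(t)$.*
3. *Output $\boldsymbol X=\lim_{t\to\infty}\boldsymbol\eta(t)$.*

By lemma 1, $\Phi_{ik}/\sigma_i^2$ is bounded and Lipschitz. In the coordinates $\theta_i$, the equation therefore has bounded Lipschitz coefficients. Its solution exists for all time and stays in the open cube. Since $\boldsymbol\eta(t)$ is a bounded martingale, it converges.

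The binary entropy lies in $[0,\ln2]$ and has second derivative $-1/\sigma_k^2$, while $\Phi_{kk}=\sigma_k^2$. Itô's formula thus gives

$$\int_0^\infty E[\sigma_k^2(t)]\,dt\le2\ln2.\tag{3.1}$$

Hence $\boldsymbol X$ is a vertex of the cube. We denote its distribution by $Q_{\boldsymbol\eta}$ and put

$$\mathcal S=\frac12\int_0^\infty\sum_kE[\sigma_k^2(t)]\,dt.$$

**Theorem 1.** *Suppose that a model as in section 2.1 satisfies the KS condition and has girth at least $g\ge8$. For every $\boldsymbol\eta\in(-1,1)^n$, the distribution $Q_{\boldsymbol\eta}$ has mean $\boldsymbol\eta$, and*

$$\Delta_\ell(Q_{\boldsymbol\eta},\boldsymbol\eta)\le C_\ell\,\kappa^{g/4}\quad(1\le\ell\le g/8),\qquad H(Q_{\boldsymbol\eta})\ge H_\beta(\boldsymbol\eta)-Cn\kappa^{g/4}.$$

*Consequently,*

$$\psi_q\ \ge\ E_{Q_{\boldsymbol\eta}}[f]+H(Q_{\boldsymbol\eta})\ \ge\ -\mathcal F(\boldsymbol\eta)-Cn\kappa^{g/4}.\tag{3.2}$$

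*Proof.* The mean is preserved because $\boldsymbol\eta(t)$ is a bounded martingale.

*Marginals.* Let $U_i=T(i,\ell)$, and note that $2\ell\le m$. Call $k$ *near* $i$ if $\operatorname{dist}(j,k)\le m$ for all $j\in U_i$, and *far* otherwise. If $k$ is near, all these shortest paths lie in the subtree $T=T(i,m+\ell)$. Then $\Phi_k$ agrees on $U_i$ with the column $\boldsymbol v_k$ of $I_T$.

If $k$ is far, every $j\in U_i$ has $\operatorname{dist}(j,k)>m-2\ell$. Hence

$$\sum_{j\in U_i}\Phi_{jk}^2\le\sigma_k^2J_{ik},\qquad J_{ik}=\sum_{\substack{j\in U_i\\m-2\ell<\operatorname{dist}(j,k)\le m}}\bar\rho_{jk}^{\,2},\qquad\frac1n\sum_{i,k}J_{ik}\le C_\ell\kappa^m,\tag{3.3}$$

where the last bound follows from equation 2.6.

Fix a configuration $\boldsymbol y$ on $U_i$ and let $P(\boldsymbol\eta)=P_{U_i}(\boldsymbol y;\boldsymbol\eta)$. This function depends only on the means in $U_i$, and its first and second derivatives are bounded by $C_\ell$. At a vertex, it is the indicator of agreement with $\boldsymbol y$. Itô's formula gives

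$$Q_{\boldsymbol\eta}(\boldsymbol x_{U_i}=\boldsymbol y)-P(\boldsymbol\eta)=\frac12\int_0^\infty\sum_kE\big[\Phi_k^T\nabla^2P\,\Phi_k\big]\,dt.$$

Every near $k$ contributes zero by equation 2.4. By equations 3.1 and 3.3, the far ones contribute at most $C_\ell\sum_kJ_{ik}$ in absolute value. Summing over $\boldsymbol y$ and averaging over $i$ proves the bound on $\Delta_\ell$.

*Free energy.* Fix $k$, and now let $T=T(k,m+1)$. Write $\Phi_k=\boldsymbol v_k-\boldsymbol z$, where $\boldsymbol z$ is the part of $\boldsymbol v_k$ at distance $m+1$ from $k$. All cliques that meet the support of $\Phi_k$ belong to $T$. Also, $I_T^{-1}\boldsymbol v_k$ is the $k$-th unit vector, and $z_k=0$. Therefore

$$\Phi_k^T\nabla^2\mathcal F\,\Phi_k=(\boldsymbol v_k-\boldsymbol z)^TI_T^{-1}(\boldsymbol v_k-\boldsymbol z)=\sigma_k^2+\boldsymbol z^TI_T^{-1}\boldsymbol z.$$

By lemma 2, the last term lies between $0$ and $C\sigma_k^2\sum_{j:\operatorname{dist}(j,k)=m+1}\bar\rho_{jk}^{\,2}$.

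Apply Itô's formula to $\mathcal F$. The stochastic integral has mean zero because $\sigma_i^2\partial_i\mathcal F$ is bounded. Equations 2.6 and 3.1 give

$$\big|-E_{Q_{\boldsymbol\eta}}[f]-\mathcal F(\boldsymbol\eta)-\mathcal S\big|\le Cn\kappa^m.$$

The terms containing $\boldsymbol h$ cancel exactly. The clique terms are controlled by equation 2.5 and the bound on $\Delta_1$. We obtain

$$|H_\beta(\boldsymbol\eta)-\mathcal S|\le Cn\kappa^m.\tag{3.4}$$

*Entropy.* We use a change of measure of the kind found in Boué & Dupuis (1998). For each fixed vertex $\boldsymbol x$, the variable

$$M_t(\boldsymbol x)=\exp\Big[\boldsymbol x\cdot\boldsymbol W(t)-\int_0^t\boldsymbol\eta(s)\cdot d\boldsymbol W(s)-\frac12\int_0^t|\boldsymbol x-\boldsymbol\eta(s)|^2ds\Big]$$

has expectation one. By Jensen's inequality,

$$E[\ln M_t(\boldsymbol X)]-H(Q_{\boldsymbol\eta})=E\ln\big[Q_{\boldsymbol\eta}(\boldsymbol X)M_t(\boldsymbol X)\big]\le\ln\sum_{\boldsymbol x}Q_{\boldsymbol\eta}(\boldsymbol x)E[M_t(\boldsymbol x)]=0.$$

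The martingale property gives

$$E[\boldsymbol X\cdot\boldsymbol W(t)]=\int_0^tE[\operatorname{tr}\Phi]\,ds,\qquad E|\boldsymbol X-\boldsymbol\eta(s)|^2=\sum_kE[\sigma_k^2(s)]=E[\operatorname{tr}\Phi].$$

Thus $E[\ln M_t(\boldsymbol X)]\to\mathcal S$, and $H(Q_{\boldsymbol\eta})\ge\mathcal S$. Equation 3.4 gives the entropy bound. Equation 3.2 follows from equations 2.1 and 2.5. □

The theorem applies to every equilibrium, including the unstable ones. It does not require $\nabla^2\mathcal F$ to be positive definite.

### 3.2 Noisy Observations on a Subtree

We next show that no distribution with these local marginals has substantially more entropy. As in the area arguments of coding theory (Méasson et al. (2008)), we bound entropy by the errors of local estimators.

Let $A$ be a set of variables of a subtree $T$, and let $i\in T$. Draw $\boldsymbol x$ from $P_T(\cdot\,;\boldsymbol\eta)$ and observe $y_k(t)=tx_k+W'_k(t)$ for $k\in A$, with independent Brownian motions $W_k'$. Put

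$$u(t,\boldsymbol\eta)=E\operatorname{Var}(x_i\mid\boldsymbol y(t)),\qquad\Gamma_k=\operatorname{Cov}(x_i,x_k\mid\boldsymbol y(t)).$$

Estimating $x_k$ by the sign of $y_k$ shows that, for any prior,

$$E\operatorname{Var}(x_k\mid\boldsymbol y(t))\le2e^{-t/2}\qquad(k\in A).\tag{3.5}$$

**Lemma 3.** *With path products taken in $T$, we have $|\Gamma_k|\le\bar\rho_{ik}$ and*

$$\partial_tu=-\sum_{k\in A}E[\Gamma_k^2],\qquad\boldsymbol v_k^T\nabla^2u\,\boldsymbol v_k=-2E[\Gamma_k^2]\quad(k\in T).\tag{3.6}$$

*Moreover,*

$$\operatorname{Var}\big(E[x_i\mid\boldsymbol x_A]\big)\le4\sum_{k\in A}\bar\rho_{ik}^{\,2}.\tag{3.7}$$

*If $T\supset T(i,\ell)$ and $A$ is the set of variables of $T(i,\ell)$, then $u$ depends only on the means in $A$. Its first and second derivatives in them are bounded by $C_{\ell,\tau}$ for $t\le\tau$.*

*Proof.* The observation adds $\boldsymbol y(t)$ to the fields, so lemma 2 applies to the posterior. It gives $\Gamma_k^2\le\bar\rho_{ik}^{\,2}\operatorname{Var}(x_k\mid\boldsymbol y(t))$.

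The filtering equation is $dE[x_i\mid\boldsymbol y(t)]=\sum_{k\in A}\Gamma_k\,d\widetilde W_k$, where $\widetilde{\boldsymbol W}$ is the innovation Brownian motion. This proves the first identity. Integrating it over $t\ge0$ and using equation 3.5 proves equation 3.7.

Let $\Lambda(\boldsymbol x)=\exp[\boldsymbol x_A\cdot\boldsymbol W'(t)-|A|t/2]$, and put $N_0=\sum_{\boldsymbol x}P_T\Lambda$ and $N_1=\sum_{\boldsymbol x}x_iP_T\Lambda$. Then $u=1-E[N_1^2/N_0]$, with expectation over $\boldsymbol W'$. Along the line in equation 2.4, both $N_0$ and $N_1$ are affine, so

$$\big(N_1^2/N_0\big)''=\frac{2\,(N_1'-N_1N_0'/N_0)^2}{N_0}=2N_0\Gamma_k^2.$$

Since $N_0$ is the density of the observation with respect to pure noise, the second identity follows.

For the last statement, regard $N_1^2/N_0$ as a function of the probability vector $P_{T(i,\ell)}$. Its first and second derivatives are at most $8(\max\Lambda)^2/\min\Lambda$ in absolute value, and this has expectation at most $C_{\ell,\tau}$. Lemma 1 and the chain rule finish the proof. □

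Equation 3.7 is a non-reconstruction bound of the type proved for the Ising model by Evans et al. (2000).

### 3.3 The Bethe Entropy as a Maximum Entropy

**Theorem 2.** *For every $\varepsilon>0$ there are $\ell$, $g_0$, and $C_\varepsilon$, depending only on $\varepsilon,B,\kappa$, with the following property. If a model as in section 2.1 satisfies the KS condition and has girth at least $g_0$, then every distribution $\nu$ and every $\boldsymbol\eta\in(-1,1)^n$ satisfy*

$$H(\nu)\le H_\beta(\boldsymbol\eta)+\varepsilon n+C_\varepsilon n\,\Delta_\ell(\nu,\boldsymbol\eta).$$

*Proof.* Draw $\boldsymbol x$ from $\nu$ and observe all coordinates as in section 3.2. By the formula of Duncan (1970), the mutual information up to time $t$ is half the integrated posterior variance. Letting $t\to\infty$ gives

$$H(\nu)=\frac12\int_0^\infty\sum_iE\operatorname{Var}_\nu(x_i\mid\boldsymbol y(t))\,dt.$$

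Let $u_i$ be the function of lemma 3 with observations on $U_i=T(i,\ell)$. For $t\le\tau$, estimate $x_i$ by the posterior mean computed from the prior $P_{U_i}$. The squared error lies in $[0,4]$, so its expectation under $\nu$ is at most $u_i+4\operatorname{TV}(\nu|_{U_i},P_{U_i})$. For $t>\tau$, use equation 3.5. Then

$$H(\nu)\le\frac12\int_0^\tau\sum_iu_i(t,\boldsymbol\eta)\,dt+2\tau n\Delta_\ell(\nu,\boldsymbol\eta)+2ne^{-\tau/2}.\tag{3.8}$$

Assume $g\ge8\ell$, and apply Itô's formula to $u_i(t-s,\boldsymbol\eta(s))$, $0\le s\le t$, along the algorithm of section 3.1. There are three kinds of second-order terms.

- The terms with $k\in U_i$ cancel the time derivative, by equation 3.6.
- Any other near $k$ contributes at least $-\bar\rho_{ik}^{\,2}$, by lemma 3 on $T(i,m+\ell)$.
- A far $k$ contributes at least $-C_{\ell,\tau}J_{ik}$, by equation 3.3.

Since $u_i(0,\boldsymbol\eta)=\sigma_i^2$, we obtain

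$$u_i(t,\boldsymbol\eta)\le E[\sigma_i^2(t)]+t\sum_{k:\ \ell<\operatorname{dist}(i,k)\le m}\bar\rho_{ik}^{\,2}+tC_{\ell,\tau}\sum_kJ_{ik}.$$

Insert this into equation 3.8 and use equations 2.6, 3.3, and 3.4:

$$H(\nu)\le H_\beta(\boldsymbol\eta)+n\big[2e^{-\tau/2}+C\tau^2\kappa^\ell+C_{\ell,\tau}\kappa^m+2\tau\Delta_\ell(\nu,\boldsymbol\eta)\big].$$

Choose $\tau$, then $\ell$, then $g_0$ sufficiently large. □

Theorems 1 and 2 show that $|H(Q_{\boldsymbol\eta})-H_\beta(\boldsymbol\eta)|/n\to0$ as $g\to\infty$, uniformly in $\boldsymbol\eta$. Vontobel (2013) interpreted the Bethe entropy by averaging over covers of a graph. Under the present assumptions, it is a maximum entropy on the graph itself.

## 4 Free Energy and Equilibria

### 4.1 The Decomposition Theorem

We now bring in the $e$–condition. Call $\boldsymbol a$ a *$\gamma$–equilibrium* if $\|\nabla\mathcal F(\boldsymbol a)\|\le\gamma$. A *$(\delta,\gamma)$–net* $\mathcal N$ is a set of $\gamma$–equilibria at mutual distances at least $\delta$ in $\|\cdot\|$, maximal under inclusion. It is nonempty and has at most $\lceil2/\delta\rceil^n$ points. Put

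$$Z_{\mathcal N}=\sum_{\boldsymbol a\in\mathcal N}e^{-\mathcal F(\boldsymbol a)},\qquad\pi(\boldsymbol a)=e^{-\mathcal F(\boldsymbol a)}/Z_{\mathcal N}.$$

**Theorem 3.** *Fix $B$, $\kappa<1$, and $\varepsilon>0$. Let $\delta>0$ be sufficiently small, then $\gamma>0$ sufficiently small, and then $g$ sufficiently large, each depending only on the preceding numbers. For every model as in section 2.1 with the KS condition and girth at least $g$, and every $(\delta,\gamma)$–net $\mathcal N$,*

$$\Big|\psi_q-\ln\sum_{\boldsymbol a\in\mathcal N}e^{-\mathcal F(\boldsymbol a)}\Big|\le\varepsilon n.\tag{4.1}$$

*Moreover, there is a random pair $(\nu,\boldsymbol a)$, consisting of a distribution and a point of $\mathcal N$, such that $q=E[\nu]$ and*

$$E\,\Delta_1(\nu,\boldsymbol a)\le\varepsilon,\qquad E\,|H(\nu)-H_\beta(\boldsymbol a)|\le\varepsilon n,\qquad D[\operatorname{law}(\boldsymbol a);\pi]\le\varepsilon n.\tag{4.2}$$

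In particular, the true means satisfy $\|E_q[\boldsymbol x]-E[\boldsymbol a]\|\le2\varepsilon$. Thus $q$ need not be close to any one $M^*$, but on average its components are close to the $M^*$ of their own approximate equilibria.

The proof occupies the next two subsections. It suffices to obtain the bounds with $C\varepsilon$ in place of $\varepsilon$.

Let $\mathcal A_i(R)$ be the $\sigma$–field generated by the $x_j$ with $\operatorname{dist}(i,j)\ge R$, and put

$$\mu_i^R(\boldsymbol x)=E_q[x_i\mid\mathcal A_i(R)].$$

For $2R<g$, this is computed on the subtree $T(i,R)$ and depends only on the variables at distance exactly $R$ from $i$.

### 4.2 The Lower Bound

We show that a sample of $Q_{\boldsymbol a}$ reveals $\boldsymbol a$, so that the weights of different equilibria add.

Fix $\boldsymbol a\in\mathcal N$ and a radius $R\le g/8$, and let $P=P_{T(i,R)}(\cdot\,;\boldsymbol a)$. By lemma 2, the interior fields of $P$ are $h_j+\partial_j\mathcal F(\boldsymbol a)$. A conditional mean is $1$–Lipschitz in each field. Hence the conditional mean of $x_i$ under $P$, given the variables at distance $R$, differs from $\mu_i^R$ by at most $\sum_{j:\operatorname{dist}(i,j)<R}|\partial_j\mathcal F(\boldsymbol a)|$. Its deviation from $a_i$ is bounded by equation 3.7.

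Averaging over $i$, and passing from $P$ to $Q_{\boldsymbol a}$ by theorem 1, we find

$$E_{Q_{\boldsymbol a}}\|\boldsymbol\mu^R-\boldsymbol a\|\le2(B\kappa^R)^{1/2}+C_R(\gamma+\kappa^{g/4}).\tag{4.3}$$

Now draw $\boldsymbol a$ from $\pi$, and then $\boldsymbol x$ from $Q_{\boldsymbol a}$. Estimate $\boldsymbol a$ by the point of $\mathcal N$ nearest to $\boldsymbol\mu^R(\boldsymbol x)$. The error probability $p$ is at most $2/\delta$ times the right side of equation 4.3. Fano's inequality gives

$$H(\boldsymbol a\mid\boldsymbol x)\le-p\ln p-(1-p)\ln(1-p)+pn\ln\lceil2/\delta\rceil.$$

For given $\delta$, this is at most $\varepsilon n$ if we choose $R$ large, then $\gamma$ small, then $g$ large.

Apply equation 2.1 to the distribution of $\boldsymbol x$, and equation 3.2 to each $Q_{\boldsymbol a}$. For large $g$,

$$\begin{aligned}\psi_q&\ge E[f]+H(\boldsymbol x\mid\boldsymbol a)+H(\boldsymbol a)-H(\boldsymbol a\mid\boldsymbol x)\\&\ge-E[\mathcal F(\boldsymbol a)]+H(\pi)-2\varepsilon n=\ln Z_{\mathcal N}-2\varepsilon n.\end{aligned}\tag{4.4}$$

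### 4.3 The Upper Bound and the Components

In this subsection, $\boldsymbol x$ is drawn from $q$. The construction is a finite analogue of the decomposition of a Gibbs measure by its tail $\sigma$–field (Georgii (1988)). Take $\ell$ and $C_\varepsilon$ from theorem 2, and put $U_i=T(i,\ell)$. We choose small numbers $s,\delta,\gamma,\lambda$ in this order, with $\gamma$ also small enough for section 4.2.

**Choice of two radii.** The quantity

$$e(R)=\frac1n\sum_i\sum_{j\in U_i}E\Big[\big(E[x_j\mid\mathcal A_i(R)]\big)^2\Big]$$

is nonincreasing in $R$ and lies in $[0,C_\ell]$. Set $R_0=\ell+1$. Given $R_p$, choose $R_p'\ge R_p+\ell$ so that

$$s^{-1}B^{2R_p}\big(B\kappa^{R_p'}\big)^{1/2}\le\lambda,\tag{4.5}$$

and set $R_{p+1}=R_p'+\ell$. Some $p\le C_\ell/\lambda^2$ satisfies $e(R_p)-e(R_{p+1})\le\lambda^2$. We take $g$ larger than twice every radius that can occur. Write

$$R=R_p,\qquad R'=R_p',\qquad\boldsymbol\mu=\boldsymbol\mu^{R'}(\boldsymbol x),\qquad\eta_j^i=E[x_j\mid\mathcal A_i(R)]\quad(j\in U_i).$$

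For $j\in U_i$, we have $\mathcal A_i(R_{p+1})\subset\mathcal A_j(R')\subset\mathcal A_i(R)$. Orthogonality of martingale increments and the Cauchy–Schwarz inequality give

$$\frac1n\sum_i\sum_{j\in U_i}E|\mu_j-\eta_j^i|\le C_\ell\lambda.\tag{4.6}$$

Given $\mathcal A_i(R)$, summing over the branches outside $U_i$ only changes the fields on its boundary. By lemma 2, the conditional distribution of $\boldsymbol x_{U_i}$ is therefore $P_{U_i}(\cdot\,;\boldsymbol\eta^i)$, and

$$\eta_i^i=\tanh\Big[h_i+\sum_{r:\,i\in\partial r}\xi_{r,i}(\boldsymbol\eta^i)\Big].\tag{4.7}$$

**The equilibrium attached to $\boldsymbol x$.** Put $\mu_i'=\tanh[h_i+\sum_r\xi_{r,i}(\boldsymbol\mu)]$. Equations 4.6 and 4.7, with lemma 1, give $E\|\boldsymbol\mu'-\boldsymbol\mu\|\le C_\ell\lambda$. Since

$$\partial_i\mathcal F(\boldsymbol\mu')=\sum_r\big[\xi_{r,i}(\boldsymbol\mu)-\xi_{r,i}(\boldsymbol\mu')\big],$$

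the point $\boldsymbol\mu'$ is a $\gamma$–equilibrium except with probability $C_\ell\lambda/\gamma$. When it is one, it lies within $\delta$ of $\mathcal N$ by maximality.

Let $\boldsymbol a$ be the point of $\mathcal N$ nearest to $\boldsymbol\mu$. For small $\lambda$, the preceding bounds and equation 2.3 give

$$E\|\boldsymbol\mu-\boldsymbol a\|\le2\delta,\qquad E[\mathcal F(\boldsymbol a)]\le E[\mathcal F(\boldsymbol\mu)]+Cn(\gamma+\delta).\tag{4.8}$$

**The components.** Let $\boldsymbol Y=\boldsymbol\mu+s\boldsymbol N$, where $\boldsymbol N$ is an independent standard Gaussian vector. Set $\nu=q(\cdot\mid\boldsymbol Y)$, so that $E[\nu]=q$. Given $\boldsymbol a$, compare $\boldsymbol Y$ with the Gaussian of mean $\boldsymbol a$ and covariance $s^2\mathrm{Id}$. This bounds the mutual information by

$$I(\boldsymbol x;\boldsymbol Y)\le H(\boldsymbol a)+\frac{E|\boldsymbol\mu-\boldsymbol a|^2}{2s^2}\le H(\boldsymbol a)+\frac{2\delta n}{s^2}.\tag{4.9}$$

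We claim that

$$E\,\Delta_\ell(\nu,\boldsymbol\mu)\le C_\ell(s+\lambda).\tag{4.10}$$

First, flipping $x_k$ affects $\mu_j$ only if $\operatorname{dist}(j,k)=R'$, and then by at most $2\bar\rho_{jk}$. Indeed, on a subtree with any finite fields,

$$E[x_j\mid x_k=1]-E[x_j\mid x_k=-1]=2\sigma_j\rho_{jk}/\sigma_k.$$

The left side does not depend on the field at $k$, which we may choose so that $\sigma_k=1$. Conditioning on the other boundary variables is a limit of large fields, so the bound persists.

Next, define $\boldsymbol Y^i$ like $\boldsymbol Y$, after replacing every $x_k$ with $\operatorname{dist}(i,k)<R$ by $+1$. There are at most $B^{2R}$ such $k$. Given $\boldsymbol x$, Pinsker's inequality bounds the total variation distance between $\boldsymbol Y$ and $\boldsymbol Y^i$ by

$$t_i=\frac1s\sum_{k:\operatorname{dist}(i,k)<R}\Big(\sum_{j:\operatorname{dist}(j,k)=R'}\bar\rho_{jk}^{\,2}\Big)^{1/2}.$$

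By equations 2.6 and 4.5, the average of $t_i$ over $i$ is at most $\lambda$.

Given $\boldsymbol x$, draw $\boldsymbol x'$ independently from $P_{U_i}(\cdot\,;\boldsymbol\eta^i)$. The vector $\boldsymbol Y^i$ is determined by $\mathcal A_i(R)$ and $\boldsymbol N$, so $(\boldsymbol x_{U_i},\boldsymbol Y^i)$ and $(\boldsymbol x',\boldsymbol Y^i)$ have the same distribution. Thus $(\boldsymbol x_{U_i},\boldsymbol Y)$ and $(\boldsymbol x',\boldsymbol Y)$ differ by at most $2t_i$ in total variation.

Let $\bar{\boldsymbol Y}$ be $\boldsymbol Y$ clipped to the closed cube. Replacing $\boldsymbol x'$ by a sample of $P_{U_i}(\cdot\,;\bar{\boldsymbol Y})$ costs at most $C_\ell\sum_{j\in U_i}E|\eta_j^i-\bar Y_j|$. Hence

$$E\operatorname{TV}\big(\nu|_{U_i},P_{U_i}(\cdot\,;\bar{\boldsymbol Y})\big)\le2t_i+C_\ell\sum_{j\in U_i}E|\eta_j^i-\bar Y_j|.$$

Average over $i$, and use equation 4.6, $E|\bar Y_j-\mu_j|\le s$, and the Lipschitz property of $\Delta_\ell$. This proves equation 4.10.

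**Completion of the proof.** Choose $s$ and $\lambda$ so that $(1+C_\varepsilon)E\Delta_\ell(\nu,\boldsymbol\mu)\le\varepsilon$. Also take $\delta\le\min(\varepsilon s^2,\varepsilon^2)$ and $\gamma\le\varepsilon$. Theorem 2, applied to each pair $(\nu,\boldsymbol\mu)$, gives

$$E\big[H(\nu)-H_\beta(\boldsymbol\mu)\big]_+\le2\varepsilon n.\tag{4.11}$$

Put $D_1=E[H_\beta(\boldsymbol\mu)-H(\nu)]$ and $D_2=D[\operatorname{law}(\boldsymbol a);\pi]$. Then $D_1\ge-2\varepsilon n$ and $D_2\ge0$.

Each $\mu_i$ is a conditional expectation, so $E[\boldsymbol h\cdot\boldsymbol\mu]=E[\boldsymbol h\cdot\boldsymbol x]$ exactly. Using equations 2.5, 4.8, and 4.9, we obtain

$$\begin{aligned}\psi_q&=E_q[f]+E[H(\nu)]+I(\boldsymbol x;\boldsymbol Y)\\&\le-E[\mathcal F(\boldsymbol\mu)]-D_1+H(\boldsymbol a)+C\varepsilon n\\&\le-E[\mathcal F(\boldsymbol a)]+H(\boldsymbol a)-D_1+C\varepsilon n\\&=\ln Z_{\mathcal N}-D_2-D_1+C\varepsilon n.\end{aligned}$$

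Together with equation 4.4, this proves equation 4.1 and shows that $D_1,D_2\le C\varepsilon n$. Equation 4.11 then gives $E|H(\nu)-H_\beta(\boldsymbol\mu)|\le C\varepsilon n$.

Finally, $H_\beta$ is a sum of binary entropies and local Lipschitz terms, so

$$|H_\beta(\boldsymbol\mu)-H_\beta(\boldsymbol a)|\le Cn\|\boldsymbol\mu-\boldsymbol a\|^{1/2}.$$

By equation 4.8, we may replace $\boldsymbol\mu$ by $\boldsymbol a$ both in the entropy and in $\Delta_1$. This proves equation 4.2 and theorem 3. □

## 5 Single Equilibria and Sharpness

### 5.1 Boltzmann Machines

If the net has subexponential size, its largest term determines the sum. The next proof bounds the size by treating a few large eigenvalues separately. This device was used for Ising models by Koehler et al. (2022), among others.

**Theorem 4.** *Let $q$ be a Boltzmann machine of maximum degree $d$, with arbitrary signs and fields. Put $A_{ij}=\frac14\sinh(4w_{ij})$, and suppose that $\sum_jA_{ij}^2\le1/9$ for all $i$. For every $\varepsilon>0$ there is $g_0(d,\varepsilon)$ such that girth at least $g_0$ implies*

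$$|\psi_q+\min\mathcal F|\le\varepsilon n.$$

*Furthermore, $\|E_q[\boldsymbol x]-E[\boldsymbol a]\|\le\varepsilon$ for a random $\varepsilon$–equilibrium $\boldsymbol a$ with $E[\mathcal F(\boldsymbol a)]\le\min\mathcal F+\varepsilon n$.*

For large $d$, this permits all couplings up to $(1-o(1))/(3\sqrt d)$ in absolute value, with no spectral assumption.

*Proof.* Since $\tanh|w_{ij}|\le|A_{ij}|$, the KS condition holds with $\kappa=1/9$.

By equation 2.2, the diagonal entries of $\nabla^2\mathcal F$ are at least one. For an edge, in the notation of section 2.4, put $p=p_{++}+p_{--}$. Direct expansion gives $\det I_r=16[v^2p+u^2(1-p)]$, and therefore

$$-\partial_i\partial_j\mathcal F=\frac{e^{4w_{ij}}-1}{4\,[p+e^{4w_{ij}}(1-p)]}.$$

This lies between $(1-e^{-4w_{ij}})/4$ and $(e^{4w_{ij}}-1)/4$. It thus differs from $A_{ij}$ by at most $(\cosh4w_{ij}-1)/4\le2A_{ij}^2$. The differences have absolute row sums at most $2/9$, so

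$$\nabla^2\mathcal F\succeq\tfrac79\,\mathrm{Id}-A\qquad\text{throughout the cube.}$$

On a rooted subtree, write $A=G+G^T$, where $G$ contains the entries indexed by a child and its parent. Then $G^TG$ is diagonal with entries at most $1/9$, so the restriction of $A$ has norm at most $2/3$. Applying this to each $T(i,m)$ gives $\operatorname{tr}A^{2m}\le n(2/3)^{2m}$.

Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalues above $13/18$. Since the norm of $A$ is at most $d$,

$$\operatorname{rank}\Pi\le n(12/13)^{2m},\qquad\nabla^2\mathcal F\succeq\tfrac1{18}\,\mathrm{Id}-d\,\Pi.$$

Take a net from theorem 3 with $\gamma\le\min(\varepsilon,\delta^2/144)$. For distinct $\boldsymbol a,\boldsymbol a'\in\mathcal N$,

$$4\gamma n\ge(\boldsymbol a-\boldsymbol a')\cdot\big[\nabla\mathcal F(\boldsymbol a)-\nabla\mathcal F(\boldsymbol a')\big]\ge\frac{\delta^2n}{18}-d\,|\Pi(\boldsymbol a-\boldsymbol a')|^2.$$

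The projected points lie in a ball of radius $\sqrt n$ and are separated by $\delta\sqrt{n/(36d)}$. Comparing volumes gives, for large $g$,

$$\ln|\mathcal N|\le\operatorname{rank}\Pi\cdot\ln\big(1+12\sqrt d/\delta\big)\le\varepsilon n.$$

Equations 3.2 and 4.1 now give the first assertion, with $C\varepsilon$ in place of $\varepsilon$. For the random point in theorem 3,

$$E[\mathcal F(\boldsymbol a)]=D[\operatorname{law}(\boldsymbol a);\pi]+H(\boldsymbol a)-\ln Z_{\mathcal N}\le\min\mathcal F+C\varepsilon n.$$

The bound on the means was noted after theorem 3. Rescaling $\varepsilon$ finishes the proof. □

### 5.2 Random Covers

A random $M$–cover of a fixed model has $M$ copies of every variable and clique. For each incidence $i\in\partial r$, the copies are joined by an independent uniform permutation. Let $\psi^{(M)}$ be its log partition function. Vontobel (2013) proved that

$$\limsup_{M\to\infty}M^{-1}\ln E\big[e^{\psi^{(M)}}\big]=-\min\mathcal F,\tag{5.1}$$

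where $\mathcal F$ belongs to the base model. Under the KS condition, a typical cover attains this value.

**Corollary 1.** *If $\chi_\ell$ decays exponentially for the base model, then $M^{-1}\psi^{(M)}\to-\min\mathcal F$ in probability. The base model may have short loops.*

*Proof.* The upper bound follows from equation 5.1 and Markov's inequality.

For the lower bound, note that a cover has the same $\chi_\ell$ as its base. Fix $g$. A closed walk with $p$ incidences in the base has at most $M^p$ possible lifts to a loop, each present with probability at most $(M-p)^{-p}$. The expected number of loops shorter than $g$ is therefore bounded in $M$.

Delete one clique from each such loop. This preserves the KS condition, and each deletion changes both $\psi^{(M)}$ and the Bethe free energy by at most $B$. Apply equation 3.2 to the lift of a minimizer of $\mathcal F$. With probability tending to one,

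$$M^{-1}\psi^{(M)}\ge-\min\mathcal F-Cn\kappa^{g/4}-o(1).$$

Now let $g\to\infty$. □

### 5.3 Sharpness of the Threshold

**Proposition 1.** *Let $d\ge3$, $w<0$, and $(d-1)\tanh^2w>1$. There are $c>0$ and $d$–regular graphs of arbitrarily large girth on which the Boltzmann machine with couplings $w$ and $\boldsymbol h=\mathbf 0$ satisfies $\psi_q\le-\mathcal F(\mathbf 0)-cn$. Hence neither equation 3.2 nor equation 4.1 holds for these models with an error per variable that vanishes as the girth grows.*

*Proof.* The point $\mathbf 0$ is an equilibrium, and

$$-\mathcal F(\mathbf 0)/n=\ln2+\tfrac d2\ln\cosh w.$$

Coja-Oghlan et al. (2022) proved that, for these $d$ and $w$, the limit of $E[\psi_q]/n$ on the random $d$–regular graph is strictly smaller than this number. The variable $\psi_q/n$ concentrates, because switching two edges changes $\psi_q$ by a bounded amount. For fixed $g$, the graph has girth at least $g$ with probability bounded away from zero. Both facts are found in Wormald (1999). This gives the required graphs.

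Every net has a point within $\delta$ of $\mathbf 0$. By equation 2.3, $\ln Z_{\mathcal N}\ge-\mathcal F(\mathbf 0)-Cn(\gamma+\delta)$, which contradicts equation 4.1 for small $\varepsilon,\delta,\gamma$. □

## 6 Conclusion

For bounded binary models on graphs of large girth, under the KS condition, the two conditions of Ikeda et al. (2004) have separate meanings. The $m$–condition guarantees that the beliefs and the Bethe entropy belong, approximately, to an actual distribution. The $e$–condition selects the points whose weights add up to the partition function. Both statements survive the loss of uniqueness, and for regular Boltzmann machines they hold up to the best possible threshold.

Several questions are left open. Theorem 3 uses approximate equilibria, and we do not know whether exact ones suffice. We have reduced the sum to its largest term on random covers and in the range of theorem 4, but not on every graph of large girth throughout the KS range. We have also not treated the critical case $(d-1)\tanh^2w=1$ or hard constraints. Finally, the theorems describe what equilibria mean; they do not assert that BP converges or that the best equilibrium can be found efficiently.

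## Appendix: Regularity of the $m$–projection

We prove lemma 1, omitting the index $r$ from $c$, $\boldsymbol\xi$, and $\omega$. Let $\mathsf D_i\varphi=\frac12(\varphi|_{x_i=1}-\varphi|_{x_i=-1})$. Then

$$E_0[\varphi\,(x_i-\eta_i)]=\sigma_i^2E_0[\mathsf D_i\varphi].\tag{A.1}$$

The $m$–condition is therefore equivalent to

$$G_i(\boldsymbol\xi,\boldsymbol\eta):=\frac12\ln\frac{E_0[e^{c-\boldsymbol\xi\cdot\boldsymbol x}\mid x_i=1]}{E_0[e^{c-\boldsymbol\xi\cdot\boldsymbol x}\mid x_i=-1]}=0\qquad(i\in\partial r).$$

Flipping $x_i$ changes $c$ by at most $2B$, so $|G_i+\xi_i|\le B$. At the solution, $|\xi_i|\le B$, and hence $C^{-1}\le\omega\le C$. Since $b_r$ and $p_0$ have the same mean, $I_r\succeq C^{-1}I_0$.

At the solution,

$$\frac{\partial G_i}{\partial\xi_j}=-\frac12\big(E_{b_r}[x_j\mid x_i=1]-E_{b_r}[x_j\mid x_i=-1]\big)=-(I_0^{-1}I_r)_{ij}.$$

These entries are bounded by one, and $\det(I_0^{-1}I_r)\ge C^{-1}$. By Cramer's rule, the inverse Jacobian is bounded.

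The conditional expectations in $G_i$ are polynomials in $\boldsymbol\eta$. They are bounded away from zero when $|\xi_j|\le B$ for all $j$, so the derivatives of $G_i$ through second order are bounded there. Implicit differentiation now bounds the first and second derivatives of $\boldsymbol\xi$, and then those of $\ln\omega$.

Finally, applying equation A.1 twice gives $(I_r)_{ij}=\sigma_i^2\sigma_j^2E_0[\mathsf D_i\mathsf D_j\omega]$ for $i\ne j$. The last factor is bounded and Lipschitz. □
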